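# On the Price of Beating 1/2 in Submodular Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Foster and Rakhlin showed that a regression oracle with cumulative error $R$ on sets of size $k$ yields regret $\mathcal O(\sqrt{nR})$ against half of the optimum in submodular contextual bandits. With a stronger oracle, they reached the factor $1-e^{-1}$ at rate $n^{2/3}R^{1/3}$. We determine what a factor $c>1/2$ costs under the weaker oracle assumption alone. For $A$ items, fixed rank $k$ and $1/2<c<1-e^{-1}$, the minimax regret is of order
$$\min\Big\{n,\ (AR)^{1/3}n^{2/3},\ \sqrt{A^{p}nR}\Big\},\qquad p=1+\lceil(2c-1)k\rceil,$$
up to a factor logarithmic in $n$, $A$ and the number of possible reward values. The lower bound applies to all learners, including those that play small sets. Thus, among bounds polynomial in $A$ and $k$, the optimal exponent of $n$ jumps from $1/2$ to $2/3$ exactly at $c=1/2$. For long horizons we find the exact power of $A$ for every $c\le1$.

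## 1. Introduction

We study how far the guarantees of Foster and Rakhlin [FR21] can be improved. On each of $n$ rounds, a learner is shown a context $x_t$ and a matroid $\mathcal M_t$ of rank $k\ge2$ on $[A]$. It plays an independent set $S_t$ and receives a reward $r_t\in[0,1]$. The law of $r_t$ depends only on $(S_t,x_t)$ and has mean $u^*(S_t,x_t)$. The unknown function $u^*$ lies in a class $\mathcal F$, and each $u^*(\cdot,x):2^{[A]}\to[0,1]$ is monotone and submodular. Writing $\mathrm{OPT}_t$ for the best mean reward available on round $t$, we set
$$\mathrm{Reg}_c=\mathbb E\sum_{t=1}^n\big(c\cdot \mathrm{OPT}_t-u^*(S_t,x_t)\big).$$

**Assumption 1.** There is a deterministic online algorithm that maps past examples $(x,S,r)$ to a predictor $\hat u_t$ with values in $[0,1]$. For every $u^*\in\mathcal F$ and every adaptively chosen sequence of at most $n$ pairs $(x_t,S_t)$ with $|S_t|=k$, almost surely
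$$\sum_t\big(\hat u_t(S_t,x_t)-u^*(S_t,x_t)\big)^2\le R .$$

We take $R\ge1$ throughout. This is the second of the two forms allowed in Assumption 1 of [FR21]. The first, which we call the *adversarial form*, bounds square-loss regret against arbitrary outcomes.

Under Assumption 1, [FR21] prove $\mathrm{Reg}_{1/2}=\mathcal O(k\sqrt{kAnR})$. For $c=1-e^{-1}$ they obtain the rate $n^{2/3}R^{1/3}$, assuming an oracle that also covers smaller sets. The two results differ in the constant, the rate and the oracle. We ask which of these differences are forced.

Let $p(c)=1$ for $c\le1/2$, and let $p(c)=\min\{k,1+\lceil(2c-1)k\rceil\}$ otherwise. Fix $k$ and $c\in(0,1]$, and let $A$ be large. Under Assumption 1, we show that every learner has worst-case regret at least of order
$$\min\Big\{n,\ (AR)^{1/3}n^{2/3},\ \sqrt{A^{p(c)}nR}\Big\}.\tag{1}$$
The last term is attainable for every $c$. When $c<1-e^{-1}$ and rewards take finitely many values, the middle term is attainable up to a logarithm. There are three consequences.

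* **The rate changes at $1/2$.** For fixed $c>1/2$ and $a<2/3$, no learner guarantees regret $\mathrm{poly}(A,k,R)\,n^a$. To see this, take $R=1$ and $n=A^{3p(c)-2}$ in (1), with $k$ large. The same conclusion holds under a plain cardinality constraint.
* **Each further $1/(2k)$ in the constant costs a factor $\sqrt A$.** For $n\ge A^{3p(c)-2}R$, the minimax regret is $\Theta_{k,c}(\sqrt{A^{p(c)}nR})$, with no logarithmic gap. For learners that play only bases, this holds as soon as $n\ge A^{p(c)}R$.
* **The stronger oracle is not statistically necessary for $1-e^{-1}$.** With finitely many reward values, Assumption 1 already gives this constant at rate $n^{2/3}R^{1/3}$, up to a logarithm. However, a learner that treats the oracle as a black box then needs exponentially many rounds or oracle updates.

> **Example.** A page has two slots, each with its own $q$ candidates. Users are split into equal groups $H_1,H_2$. One unknown candidate for slot $i$ satisfies all of $H_i$. Every other candidate for that slot satisfies a fixed half of the *other* group. The reward is the fraction of users satisfied.
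>
> Every full page earns exactly $1/2$, except for one page that earns $1$. Beating $1/2$ therefore requires either a search through $q^2$ pages or experiments with an empty slot. Assumption 1 says nothing about how informative those experiments are. The two options lead to the last two terms of (1).

**Prior work.** The closest result is due to Pedramfar and Aggarwal [PA]. They show that exceeding $1/2$ by a constant takes exponentially many value queries when only bases may be queried, whereas independent-set queries allow $1-e^{-1}$. We determine the exact exponent for every $c$ and $k$, and our main lower bound does not restrict the sizes of the sets played.

For unrestricted value queries under a cardinality constraint, Nemhauser and Wolsey [NW78] showed that partial enumeration followed by greedy is optimal for each power of $A$. We follow their plan of matching partial enumeration with a planted optimum that small intersections do not reveal. Our ratios and hard functions are different.

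Tajdini, Jain and Jamieson [TJJ24] prove a lower bound that also passes from $n^{2/3}$ to $\sqrt n$. Their benchmark is a robust greedy solution, so their result does not bound $\mathrm{Reg}_c$ from below. Upper bounds for adversarial submodular bandits go back to [SG08]; see [WZ26] for general matroids.

Section 2 gives two matching structural lemmas. Section 3 proves the lower bounds, and Section 4 gives the algorithms. Section 5 finds the corresponding exponents for gross substitutes. Deferred proofs are in the appendix.

## 2. Anchored Local Optima

We write $S+a$ and $S-a$ for insertion and deletion, and $u(a\mid S)=u(S+a)-u(S)$. For any two bases $B,O$ there is a bijection $b:O\to B$, equal to the identity on $B\cap O$, such that
$$B^O_o:=B-b(o)+o\quad\text{is a base for every }o\in O\tag{2}$$
[Bru69]. We fix one such bijection for each pair.

For an independent set $J$, called an *anchor*, and a base $B\supseteq J$, let $\mathcal B_J(B)$ consist of the bases $B'\supseteq J$ with $|B'\setminus B|\le1$. It has at most $kA$ members.

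Set $c_0=\bar c_0=0$ and $c_k=\bar c_k=1$. For $1\le p<k$ and $m=k-p+1$, set
$$c_p=1-\frac{m}{2k}=\frac12+\frac{p-1}{2k},\qquad \bar c_p=1-\frac{m(m-1)}{k(2m-1)} .$$
Then $p(c)$ is the least $p$ with $c\le c_p$. The constants $\bar c_p$ serve the uniform matroid, that is, the cardinality constraint. They satisfy $c_p\le\bar c_p\le c_p+1/(3k)$.

The first lemma combines partial enumeration with the interchange bounds of [FNW78, NWF78].

**Lemma 1.** *Let $u$ be nonnegative, monotone and submodular, let $O$ be a base of a rank-$k$ matroid, and let $1\le p\le k$. There is an anchor $J\subseteq O$ of size $p-1$ such that every base $B\supseteq J$ satisfies*
$$c_p\,u(O)\le u(B)+k\max_{B'\in\mathcal B_J(B)}\big(u(B')-u(B)\big).\tag{3}$$
*For the uniform matroid, the same holds with $\bar c_p$.*

The second lemma shows that these constants are exact. Partition $[A]$ into parts $V_1,\dots,V_k$, each of size at least $q=\lfloor A/k\rfloor$, and assume $q>k$. A *key* is a set with one element from each part. The keys are the bases of a partition matroid.

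**Lemma 2.** *Let $0\le p<k$. For this partition matroid there are monotone submodular functions $u_O:2^{[A]}\to[0,1]$, indexed by keys, with the following properties.*

*(a) $u_O(O)=1$.*

*(b) If $S$ is independent and $|S\cap O|\le p$, then $u_O(S)\le c_p$, with equality when $S$ is a base.*

*(c) $u_O(S)=\phi(S,S\cap O)$ for a function $\phi$ that does not depend on $O$ and takes at most $(k+1)^3$ values on sets $S$ of size $k$.*

*For the uniform matroid, the same holds with $\bar c_p$.*

So a base reveals nothing about the key unless it contains more than $p$ key items. For a uniformly random key and a fixed $S$ with $|S|\le k$, a union bound gives
$$\mathbb P(|S\cap O|\ge p)\le\frac1{K_p},\qquad K_p:=\frac{q^p}{\binom kp}\ge\Big(\frac qk\Big)^p.\tag{4}$$

## 3. Lower Bounds

### 3.1 Arbitrary learners

Here the learner may know $\mathcal F$, the reward model and the code of the oracle. Its computation is unrestricted.

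**Proposition 1.** *Let $1\le p\le k$ and $c\le1$, and suppose that $\epsilon:=c-c_{p-1}>0$ and $A\ge8k^2/\epsilon$. For all $n,R\ge1$ there is a problem satisfying Assumption 1, with a fixed partition matroid and at most $(k+1)^3+2$ reward values, in which every learner has, for some $u^*\in\mathcal F$,*
$$\mathrm{Reg}_c\ge\frac{\epsilon^{3/2}}{14k}\min\Big\{n,\ (qR)^{1/3}n^{2/3},\ \sqrt{K_p\,nR}\Big\}.$$
*For learners that play only bases, the statement holds without the middle term. Both statements hold for the uniform matroid with $\epsilon=c-\bar c_{p-1}$.*

Taking $p=p(c)$ gives (1).

**Proof.** Use the functions of Lemma 2 with parameter $p-1$. Put
$$\delta=\frac{\sqrt\epsilon}{7k}\min\Big\{1,\ \Big(\frac{qR}n\Big)^{1/3},\ \sqrt{\frac{K_pR}n}\Big\},\qquad N=\Big\lfloor\frac\epsilon4\min\Big\{K_p,\frac q{k\delta}\Big\}\Big\rfloor .$$
Since $K_p\ge q/k\ge4/\epsilon$, we have $N\ge1$.

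The contexts are $x_t=\lceil t/N\rceil$. The class $\mathcal F$ consists of the functions $(S,x)\mapsto\delta u_{O_x}(S)$, with an arbitrary key $O_x$ for each of the $\lceil n/N\rceil$ contexts. A set of size $k$ earns exactly its mean. A smaller set earns $\mathbf 1\{\xi_t\le u^*(S_t,x_t)\}$, where the $\xi_t$ are independent and uniform on $[0,1]$.

*The oracle.* We handle each context separately by a halving argument [Lit88]. Let $d=3k^2$. The oracle stores the sets $T_1,T_2,\dots$ on which its prediction was wrong. A *guess* is a set of at most $k$ pairs from $[d]\times[k]$. The pair $(i,l)$ names the $l$th smallest element of $T_i$ as a key item. There are at most $(dk+1)^k$ guesses.

Suppose that $i<d$ mistakes have been made and a $k$-set $S$ arrives. Provisionally set $T_{i+1}=S$. Through its pairs with first coordinate at most $i+1$, each guess names a set $O'$. It predicts $\delta\phi(S,S\cap O')$, or $0$ if this is undefined. The oracle outputs the most common prediction among the surviving guesses. If this is correct, its state does not change. Otherwise it stores $T_{i+1}$ and discards the guesses that were wrong, which are at least half of the survivors.

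Suppose that $d$ mistakes occur. Consider the guess that names the first occurrence in $T_1,\dots,T_d$ of each key item appearing there. This guess is correct on all $d$ sets, so $2^d\le(dk+1)^k$. That contradicts $3k^3+1<8^k$.

Hence there are fewer than $3k^2$ mistakes per context, each of squared size at most $\delta^2$. On any sequence, the total error is at most
$$3k^2\delta^2\Big\lceil\frac nN\Big\rceil\le3k^2\delta^2+\frac{24k^2\delta^2n}{\epsilon}\max\Big\{\frac1{K_p},\frac{k\delta}q\Big\}\le\frac3{49}+\frac{24}{49}R\le R .$$
This verifies Assumption 1. The oracle is a fixed function of the data, so it gives the learner no additional information.

*The regret.* Draw the keys independently and uniformly. Consider the block of at most $N$ rounds with a given context, and call its key $O$. Condition on the learner's random seed and on the history before the block.

Define a *reference run* of the block, in which a base earns $\delta c_{p-1}$ and a smaller set $S$ earns $\mathbf 1\{\xi_t\le\delta\phi(S,\emptyset)\}$. The set $S'_t$ played in this run is independent of $(O,\xi_t)$. Call round $t$ *bad* if one of the following holds:

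* $|S'_t\cap O|\ge p$;
* $|S'_t|<k$ and $\mathbf 1\{\xi_t\le\delta\phi(S'_t,\emptyset)\}\ne\mathbf 1\{\xi_t\le\delta u_O(S'_t)\}$.

By (4), the first event has probability at most $1/K_p$. The second requires both that $S'_t$ meet $O$ and that $\xi_t\le\delta$, so its probability is at most $k\delta/q$. The block therefore contains a bad round with probability at most $N(1/K_p+k\delta/q)\le\epsilon/2$.

If no round is bad, induction on $t$ and Lemma 2(b) show that the true run equals the reference run. Every set played then has mean at most $\delta c_{p-1}$. Since $\mathrm{OPT}_t=\delta$, each round has expected regret at least
$$\delta(c-c_{p-1}-\epsilon/2)=\epsilon\delta/2 .$$
Summing over rounds and fixing the worst keys proves the bound.

For a learner that plays only bases, the second kind of bad round cannot occur. We then delete the cube-root term from $\delta$ and the term $q/(k\delta)$ from $N$. The proof for the uniform matroid is identical. ∎

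**Remark 1.** The construction uses the estimation form of the oracle guarantee, and it makes small sets noisier than bases. The model of [FR21] permits both. We do not claim Proposition 1 under the adversarial form.

The bound fails under the stronger oracle of [FR21], so it separates their two assumptions. Indeed, the proof of their Proposition 2 charges $\rho$ per round for exploring with probability $\rho$. Charging $\rho\,\mathrm{OPT}_t$ instead, with $\rho=1-e^{-1}-c$, gives regret $\mathrm{poly}(A,k)\sqrt{nR}$ for each fixed $c\in(1/2,1-e^{-1})$.

### 3.2 Black-box reductions

Now suppose that the learner is not told $\mathcal F$. It may run any number of copies of the oracle, feed them real or fictitious examples with $|S|=k$, and read their predictions for free. Let $M$ bound the total number of examples it submits. In this model, neither feature mentioned in Remark 1 is needed.

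**Proposition 2.** *Consider the uniform matroid, with $q>k$, $1\le p\le k$ and $\epsilon:=c-\bar c_{p-1}>0$. Suppose that $n(2M+1)\le\epsilon K_p/2$. Every such learner has $\mathrm{Reg}_c\ge\epsilon n/2$ on some problem with Bernoulli rewards whose oracle satisfies both Assumption 1 and its adversarial form with $R=1$.*

For fixed $c>1/2$ and large $k$, we can take $p=\Omega(k)$ while keeping $\epsilon$ constant. When $A\ge2k^2$, the quantity $K_p\ge2^p$ is then exponential in $k$.

## 4. Matching Algorithms

### 4.1 Inverse gap weighting around several anchors

The first algorithm applies inverse gap weighting [AL99, FR20] to the union of the neighborhoods of anchored local optima. For $p=1$ it is essentially the first algorithm of [FR21]. Let $\bar K=kA\binom A{p-1}\le kA^p$.

> **Algorithm 1** (parameters $p,\gamma$). On round $t$, write $\hat u=\hat u_t(\cdot,x_t)$.
> 1. For each anchor $J$ of size $p-1$, find by local search a base $B_J\supseteq J$ with $\hat u(B')\le\hat u(B_J)+1/n$ for all $B'\in\mathcal B_J(B_J)$.
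> 2. Let $\mathcal Q=\bigcup_J\mathcal B_J(B_J)$. Let $\hat S$ maximize $\hat u$ on $\mathcal Q$, and put $\Delta(S)=\hat u(\hat S)-\hat u(S)$.
> 3. Play each $S\in\mathcal Q\setminus\{\hat S\}$ with probability $1/(\bar K+\gamma\Delta(S))$, and $\hat S$ with the remaining probability. Update the oracle.

Each local search makes at most $n$ moves, so a round uses $\mathcal O(n\bar K)$ evaluations of $\hat u$.

**Proposition 3.** *Under Assumption 1, Algorithm 1 with $\gamma=k^{-1}\sqrt{\bar Kn/R}$ satisfies*
$$\mathrm{Reg}_{c_p}\le5k\sqrt{\bar KnR}+k$$
*for adaptively chosen contexts and matroids. For the uniform matroid, the same holds with $\bar c_p$.*

### 4.2 Reaching $1-e^{-1}$ with the weaker oracle

Suppose that rewards lie in a known finite set $\mathcal Y$. We turn the oracle into a finite set of experts, following [BPS09], and run exponential weights with importance-weighted gains [ACFS02]. Observations of small sets are used only to compare experts, and are never passed to the oracle.

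Fix $\alpha>0$. An *expert* is a list of at most $\lfloor R/\alpha^2\rfloor$ triples $(t,S,y)$, ordered by $t\in[n]$, with $|S|=k$ and $y\in\mathcal Y$. Each expert owns a copy of the oracle. On round $t$ it feeds that copy the example $(x_t,S,y)$ for each of its triples with time $t$. It then recommends a base of $\mathcal M_t$ with the largest prediction. Let $\Pi$ be the set of experts.

We use anchors of size $j\in\{0,1\}$ and the potential of Filmus and Ward [FW14]. For $1\le i\le k-j$, put
$$w_i=\int_0^1e^{s-1}s^{i-1}(1-s)^{k-j-i}\,ds,\qquad\tau=\sum_{i=1}^{k-j}\binom{k-j}iw_i .$$
Note that $\tau=\int_0^1e^{s-1}s^{-1}\big(1-(1-s)^{k-j}\big)\,ds\le k$.

Given a distribution $\nu$ on bases and an anchor $J$, define a Markov chain on the bases containing $J$. From $B$, it draws $O\sim\nu(\cdot\mid O\supseteq J)$ and a uniform $o\in O$, and moves to $B^O_o$. Let $\mu_J$ be a stationary distribution. If $\nu(O\supseteq J)=0$, let $\mu_J$ be any distribution on these bases. Stationarity takes the place of local optimality, much as it does in reductions for internal regret [BM07].

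> **Algorithm 2** (parameters $j,\alpha,\rho,\eta$). Start with equal weights on $\Pi$. On round $t$, let $\nu$ be the weighted distribution of the recommendations, and let $a_t\le A^j$ be the number of anchors of size $j$.
> 1. With probability $1-\rho$, draw $O\sim\nu$ and a uniform $j$-subset $J$ of $O$, and play $B\sim\mu_J$. Set $\hat G_t\equiv0$.
> 2. Otherwise draw a uniform anchor $J$ of size $j$ and $B\sim\mu_J$. Toss a fair coin.
>    * On heads, play $B$ and set $Z(O)=1$.
>    * On tails, draw $B'$ uniformly from $\mathcal B_J(B)$, and draw a nonempty $T\subseteq B'\setminus J$ with probability $w_{|T|}/\tau$. Play $J\cup T$ and set
>    $$Z(O)=\tau\,|\mathcal B_J(B)|\sum_{o\in O}\big(\mathbf 1\{B^O_o=B'\}-\mathbf 1\{B=B'\}\big).$$
>
>    In either case, set $\hat G_t(O)=\dfrac{2a_t}{\rho k^j}\,\mathbf 1\{J\subseteq O\}\,Z(O)\,r_t$ for every base $O$.
> 3. Multiply the weight of each expert that recommended $O$ by $\exp(\eta\hat G_t(O))$.

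**Proposition 4.** *Let $j\in\{0,1\}$ and $0<c<c^*:=1-e^{-1}+j/(ek)$. Under Assumption 1, Algorithm 2 with suitable parameters satisfies*
$$\mathrm{Reg}_c\le26\left(\frac{4k^5A^{j+1}R\log(2nA^k|\mathcal Y|)}{(c^*-c)^2}\right)^{1/3}n^{2/3}$$
*for adaptively chosen contexts and matroids.*

The choice $j=0$ matches the middle term of (1) for every $c<1-e^{-1}$. The choice $j=1$ covers $c=1-e^{-1}$, with $A^{2/3}$ in place of $A^{1/3}$. The algorithm is not efficient, and Proposition 2 shows that no black-box method with such a guarantee can be.

## 5. Gross Substitutes

Foster and Rakhlin note that their first algorithm achieves $c=1$ for modular rewards. The natural next class is that of gross substitutes, which can be maximized exactly over a matroid in polynomial time [Mur03]. Bandits with such rewards are studied in [OS24] under a cardinality constraint.

A function $u$ is *gross substitutes* if, for all $S,T$ and $a\in S\setminus T$,
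$$u(S)+u(T)\le u(S-a+a')+u(T+a-a')\tag{5}$$
holds for some $a'\in T\setminus S$ or with $a'$ omitted. These functions are submodular. The class contains matroid rank functions, and it is closed under restriction and under adding modular functions.

**Proposition 5.** *Restrict the mean rewards to monotone gross substitutes. The statements of Propositions 1 and 3 for general matroids hold with $c_p=p/(p+1)$ for $0\le p<k$ and $c_k=1$. In Algorithm 1, take $\bar K=(kA)^p$, and let $\mathcal Q$ consist of the bases within $p$ swaps of a single base that is $1/n$-locally optimal for such moves.*

The optimal exponent for this class is therefore $p=\min\{k,\lceil c/(1-c)\rceil\}$, read as $k$ when $c=1$. In particular, regret $\mathcal O_k(\sqrt{AnR})$ is impossible for any $c>1/2$, even for scaled matroid rank functions.

## Appendix A. Proofs

**Proof of Lemma 1.** Let $m=k-p+1$. Order $O$ greedily, and let $J$ be its first $p-1$ elements. The greedy increments are nonincreasing, so
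$$u(O)-u(J)\le\tfrac mk\,u(O).\tag{6}$$
Let $g\ge0$ be the maximum in (3). If $p=k$, then $O\in\mathcal B_J(B)$ and the claim is immediate. Assume $p<k$.

Submodularity gives $\sum_{a\in B\setminus J}u(a\mid B-a)\le u(B)-u(J)$. The bases in (2) contain $J$, and $|O\setminus B|\le m$. Hence
$$u(O)-u(B)\le\sum_{o\in O\setminus B}u(o\mid B-b(o))\le\sum_{o\in O\setminus B}\big[g+u(b(o)\mid B-b(o))\big]\le mg+u(B)-u(J).$$

For the uniform matroid, choose $a\in B\setminus J$ with $\theta:=u(a\mid B-a)\le(u(B)-u(J))/m$. Each of the at most $m$ elements of $O\setminus(B-a)$ has marginal at most $g+\theta$ at $B-a$. Thus $u(O)\le u(B)-\theta+m(g+\theta)$.

In both cases,
$$u(O)-u(B)\le mg+\lambda\big(u(B)-u(J)\big),$$
with $\lambda=1$ in general and $\lambda=(m-1)/m$ for the uniform matroid. Add $\lambda(u(O)-u(B))$ to both sides and use (6) to obtain
$$u(O)-u(B)\le kg+\frac{\lambda}{1+\lambda}\cdot\frac mk\,u(O).$$
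The coefficient of $u(O)$ is $1-c_p$ in the first case and $1-\bar c_p$ in the second. ∎

**Proof of Lemma 2.** For $p=0$, take $u_O(S)=|S\cap O|/k$. Now let $p\ge1$ and $m=k-p+1\ge2$. For $a\notin O$, define $O_a\subseteq O$, its size $\ell$, and a constant $L$ as follows.

* *Partition matroid:* $O_a$ is $O$ without its element in the part of $a$. Here $\ell=k-1$ and $L=m/2$.
* *Uniform matroid:* $O_a=O$. Here $\ell=k$ and $L=m(m-1)/(2m-1)$.

Thus $1-L/k$ equals $c_p$ or $\bar c_p$, respectively. Define $\beta$ on $\{0,\dots,\ell\}$ by
$$\beta(s)=1-\frac L{k-s}\qquad(s\le p),$$
and continue it linearly with slope $\beta(p)-\beta(p-1)$. This function is concave and decreasing.

In the partition case, $\beta(p-1)=1/2$ and the slope is $-1/(2(m-1))$. In the uniform case, $\beta(p-1)=m/(2m-1)$ and the slope is $-1/(2m-1)$. In both cases $\beta(\ell)=0$, so $\beta\ge0$. Put
$$f(S)=|S\cap O|+\sum_{a\in S\setminus O}\beta(|S\cap O_a|),\qquad u_O(S)=\frac1k\min_{T\supseteq S}f(T).$$

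*Submodularity.* Consider the term $\mathbf 1\{a\in S\}\beta(|S\cap O_a|)$. Its second difference in $a$ and an element of $O_a$ is nonpositive because $\beta$ decreases. Its second difference in two elements of $O_a$ is nonpositive because $\beta$ is concave. All other second differences vanish. So $f$ is submodular.

The function $u_O$ is nonnegative and monotone by definition. If $T,T'$ attain the minima for $S,S'$, then $T\cup T'$ and $T\cap T'$ are admissible for $S\cup S'$ and $S\cap S'$. So $u_O$ is submodular.

*Property (a).* Since $\beta(\ell)=0$, we have $f(T)=k$ whenever $T\supseteq O$. Hence $u_O(O)=1$ and $u_O\le1$.

*Property (c).* Adding an item outside $O$ never decreases $f$, so
$$k\,u_O(S)=\min_{X\subseteq O\setminus S}f(S\cup X).\tag{7}$$
Given $S$ and $S\cap O$, the value $f(S\cup X)$ depends only on which parts $X$ occupies. The available parts are those that $S\cap O$ misses. Hence $u_O(S)$ is a function of $(S,S\cap O)$. When $|S|=k$, every value in (7) has the form $s+i\beta(s)+i'\beta(s-1)$ with $s,i,i'\in\{0,\dots,k\}$, where terms with coefficient zero are omitted.

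*Property (b).* Let $B$ be a base with $s=|B\cap O|\le p$. For both matroids, $|B\cap O_a|=s$ for every $a\in B\setminus O$. Therefore
$$f(B)=s+(k-s)\beta(s)=k-L .$$
For $X\subseteq O\setminus B$, the value $f(B\cup X)$ depends only on $|X|$. In the partition case, this is because $B$ has exactly one non-key item in the part of each element of $O\setminus B$. By submodularity, the value is a concave function of $|X|$. Its endpoint values are $k-L$ and $k$, so (7) gives $u_O(B)=1-L/k$.

Any other independent set extends to a base by adding non-key items. Monotonicity completes the proof. ∎

**Proof of Proposition 2.** Let $x_t=t$, and draw independent uniform keys $O_1,\dots,O_n$. Put $u^*(S,t)=u_{O_t}(S)$, using Lemma 2 for the uniform matroid with parameter $p-1$, and let $\mathcal F=\{u^*\}$. Call $(t,S)$ a *hit* if $|S\cap O_t|\ge p$.

The oracle predicts the constant $\bar c_{p-1}$ until it has been fed a hit, and predicts $u^*$ afterwards. On any sequence of examples, it disagrees with $u^*$ at most once. Both forms of the guarantee therefore hold with $R=1$.

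Consider the run in which every copy of the oracle always predicts $\bar c_{p-1}$. Fix $t$. Condition on the learner's seed, and on the keys and reward randomness of all other rounds. Then $S_t$ is fixed, and the entire run is determined by the bit $r_t$. So all sets played or submitted with context $t$ belong to a family of at most $2M+1$ sets that does not depend on $O_t$.

By (4), some hit is played or submitted with probability at most $n(2M+1)/K_p\le\epsilon/2$. Otherwise this run is the true run, and every set played has mean at most $\bar c_{p-1}$. Since $\mathrm{OPT}_t=1$, the expected regret is at least $\epsilon n/2$. It remains to fix the worst keys. ∎

**Proof of Proposition 3.** Fix a round. Write $u=u^*(\cdot,x_t)$ and $h=u-\hat u$, and let $\mathcal E_t$ be the conditional expectation of $h(S_t)^2$. Since $|\mathcal Q|\le\bar K$, every $S\in\mathcal Q$, including $\hat S$, is played with probability at least $1/(\bar K+\gamma\Delta(S))$.

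Apply Lemma 1 to an optimal base to obtain $J$. Let $B=B_J$, and let $B'$ maximize $u$ on $\mathcal B_J(B)$. Put
$$z=\max\{|h(B)|,|h(B')|\},\qquad D=\max\{\Delta(B),\Delta(B')\}.$$
Then $z^2\le(\bar K+\gamma D)\mathcal E_t$. Local optimality gives $u(B')-u(B)\le2z+1/n$. Since $u(B)\le u(B')$, we also have $u(B)\le\hat u(\hat S)-D+z$. By (3) and the AM–GM inequality,
$$c_p\mathrm{OPT}_t\le\hat u(\hat S)-D+(2k+1)z+\frac kn\le\hat u(\hat S)+\frac{\bar K}\gamma+\frac{(2k+1)^2}4\gamma\mathcal E_t+\frac kn .$$
On the other hand,
$$\hat u(\hat S)-\mathbb E_tu(S_t)\le\mathbb E_t\Delta(S_t)+\sqrt{\mathcal E_t}\le\frac{\bar K+1}\gamma+\frac\gamma4\mathcal E_t .$$
The regret of the round is thus at most $3\bar K/\gamma+2k^2\gamma\mathcal E_t+k/n$. Sum over $t$ and use $\mathbb E\sum_t\mathcal E_t\le R$. ∎

The next proof uses the main inequality of Filmus and Ward. Our weights $w_i$ are theirs multiplied by $1-e^{-1}$.

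**Lemma 3** ([FW14]). *Let $f$ be monotone and submodular with $f(\emptyset)=0$, and let $B,O$ be bases of a matroid of rank $k-j$. With $\Phi(B)=\sum_{\emptyset\ne T\subseteq B}w_{|T|}f(T)$,*
$$f(B)+\sum_{o\in O}\big(\Phi(B^O_o)-\Phi(B)\big)\ge(1-e^{-1})f(O).$$

**Proof of Proposition 4.** Let $\Lambda=\log(2nA^k|\mathcal Y|)$, and set
$$\rho=\frac{c^*-c}2,\quad W=\frac{2k^3A^{j+1}}\rho,\quad\eta=\frac\rho{6k^2W},\quad\Gamma=\frac{k^5A^{j+1}\Lambda}{\rho^2},\quad\alpha=\Big(\frac{\Gamma R}n\Big)^{1/3}.$$
The bound is trivial if $\alpha\ge1$. Otherwise $d:=\lfloor R/\alpha^2\rfloor\le\alpha n/\Gamma<n$. Also $\log|\Pi|\le d\Lambda$.

*Some expert is always nearly optimal.* Given the realized contexts, build a list while running one copy of the oracle. On round $t$, as long as some $k$-set $S$ has prediction error greater than $\alpha$ at $x_t$, append $(t,S,y)$ and update the copy. Here $y$ is any reward that has positive probability at $(S,x_t)$.

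Suppose that the list reaches length $d+1\le n$. If its pairs $(x_t,S)$ were presented to the oracle with true rewards, the listed rewards would occur with positive probability. The error would then exceed $(d+1)\alpha^2>R$, contradicting Assumption 1.

So the list defines an expert $\pi^*$. Its recommendation $O_t^*$ satisfies $u^*(O^*_t,x_t)\ge\mathrm{OPT}_t-2\alpha$ on every round.

*The gains.* Fix a round, write $u=u^*(\cdot,x_t)$, and let
$$\Phi_J(B)=\sum_{\emptyset\ne T\subseteq B\setminus J}w_{|T|}\,u(J\cup T).$$
By construction, the conditional mean of $\hat G_t(O)$ is
$$G_t(O)=\frac1{k^j}\sum_{J\subseteq O,\ |J|=j}\mathbb E_{B\sim\mu_J}\Big[u(B)+\sum_{o\in O}\big(\Phi_J(B^O_o)-\Phi_J(B)\big)\Big].$$
Apply Lemma 3 to $u(J\cup\cdot)-u(J)$ on the contraction $\mathcal M_t/J$. It shows that the bracket is at least $(1-e^{-1})u(O)+e^{-1}u(J)$. By subadditivity, the average of $u(J)$ is at least $(j/k)u(O)$. Therefore
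$$G_t(O)\ge c^*u(O).\tag{8}$$

Now draw $O\sim\nu$ and a uniform $j$-subset $J$ of $O$. Given $J$, the law of $O$ is $\nu(\cdot\mid O\supseteq J)$. By stationarity of $\mu_J$, the differences of $\Phi_J$ have mean zero. Hence $U_t:=\mathbb E_{O\sim\nu}G_t(O)$ is the mean reward of the set drawn in step 1. It follows that
$$\mathbb E_tu(S_t)\ge(1-\rho)U_t\ge U_t-\rho\,\mathrm{OPT}_t.\tag{9}$$

Finally, $|\hat G_t(O)|\le W$. Rewards are nonnegative and every set played is independent, so $\mathbb E_t|\hat G_t(O)|\le(1+2k\tau)\mathrm{OPT}_t\le3k^2\mathrm{OPT}_t$. Consequently,
$$\eta|\hat G_t(O)|\le1,\qquad\eta\,\mathbb E_t\hat G_t(O)^2\le\tfrac\rho2\mathrm{OPT}_t.\tag{10}$$

*Summation.* Write $\hat G_t(\pi)$ and $G_t(\pi)$ for the values at the recommendation of $\pi$. We use $e^y\le1+y+y^2$ for $|y|\le1$. The usual potential argument for exponential weights gives, on every path,
$$\sum_t\hat G_t(\pi^*)\le\frac{\log|\Pi|}\eta+\sum_t\mathbb E_{O\sim\nu_t}\big[\hat G_t(O)+\eta\hat G_t(O)^2\big].$$

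The expert $\pi^*$ may depend on the path, so we need a deviation bound that is uniform over $\Pi$. By (10), for each fixed $\pi$, the process
$$\exp\Big(\eta\sum_{s\le t}\big(G_s(\pi)-\hat G_s(\pi)-\tfrac\rho2\mathrm{OPT}_s\big)\Big)$$
is a supermartingale. Summing over $\pi$ and applying Jensen's inequality gives
$$\mathbb E\sum_t\big(G_t(\pi^*)-\hat G_t(\pi^*)-\tfrac\rho2\mathrm{OPT}_t\big)\le\frac{\log|\Pi|}\eta .$$
Combining these bounds with (8) and (10), we get
$$\mathbb E\sum_t\big((c^*-\rho)\mathrm{OPT}_t-U_t\big)\le2\alpha n+\frac{2\log|\Pi|}\eta\le2\alpha n+\frac{24\,\Gamma R}{\alpha^2}=26\alpha n .$$
Since $c=c^*-2\rho$, inequality (9) completes the proof. ∎

**Proof of Proposition 5.** The proofs of Propositions 1 and 3 use the reward class only through Lemma 2 and inequality (3). We supply a replacement for each.

*Hard functions.* Let $0\le p<k$, and regard the items as unit-length jobs. For $i\le p+1$, the key item of $V_i$ has deadline $i$, and the other items of $V_i$ have deadline $i-1$. All remaining items have deadline $0$. Let $(p+1)u_O(S)$ be the largest number of jobs in $S$ that one machine can finish on time. This is the rank function of a transversal matroid, and properties (a) and (c) are immediate.

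In any base, the $p$ jobs from $V_2,\dots,V_{p+1}$ can be finished on time. Suppose that the job from some $V_i$ with $i\le p+1$ is not a key item. Then the $i$ jobs from $V_1,\dots,V_i$ all have deadlines at most $i-1$, so one of them is late. Such a base has value exactly $p/(p+1)$. Together with monotonicity, this gives (b).

*Local optima.* Let $B,O$ be bases. Let $g\ge0$ be the largest value of $u(B')-u(B)$ over bases $B'$ with $|B'\setminus B|\le p$. If $p=k$, then $u(O)\le u(B)+g$. For $p<k$, we show that
$$\tfrac p{p+1}u(O)\le u(B)+kg.\tag{11}$$
We use two known facts about gross substitutes.

1. When $|S|=|T|$, inequality (5) holds for some $a'\in T\setminus S$ [MS99].
2. Suppose that $B$ maximizes a gross substitutes function $v$ over the bases of a matroid. Then there is an additive function $\omega$ such that $B$ maximizes $v-\omega$ over all sets and maximizes $\omega$ over the bases. This is the M-convex intersection theorem [Mur03, Theorem 8.17].

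Apply the first fact repeatedly, moving $O$ towards $B$ one swap at a time. This gives a bijection $\sigma:O\setminus B\to B\setminus O$ with
$$u(O)-u(B)\le\sum_{o\in O\setminus B}D(o),\qquad D(o):=u(B+o-\sigma(o))-u(B).$$
Fix $o_1\in O\setminus B$, and define $o_2,\dots,o_p$ by $b(o_{i+1})=\sigma(o_i)$. Repetitions are allowed. On the ground set $B\cup\{o_1,\dots,o_p\}$, the base $B$ maximizes $v(S)=u(S)-g|S\setminus B|$ over bases. The second fact yields $\omega$ such that $\omega(o_i)\le\omega(b(o_i))$ for all $i$, and
$$\begin{aligned}
\omega(b(o_1))&\le u(B)-u(B-b(o_1)),\\
D(o_i)&\le g+\omega(o_i)-\omega(b(o_{i+1}))\qquad(i<p),\\
D(o_p)\le u(o_p\mid B)&\le g+\omega(o_p).
\end{aligned}$$
Adding these inequalities gives $\sum_{i\le p}D(o_i)\le pg+u(B)-u(B-b(o_1))$.

Now sum over $o_1$. Each map $o_1\mapsto o_i$ is a permutation of $O\setminus B$. By submodularity, the deletion losses sum to at most $u(B)$. Hence $p(u(O)-u(B))\le kpg+u(B)$, which implies (11). ∎
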